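\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\dto}{\xrightarrow{\ \mathrm{dist}\ }}

\title{A Short Proof of the Rate of Convergence for Convex Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Lu and Meyn on convex Q-learning: the estimates converge almost surely, obey a central limit theorem, and have a scaled mean-square error within $O(1/\sqrt N)$ of the asymptotic covariance. The contributions are as follows:
(i) The theorem is reduced to one deterministic inequality and a fourth-moment bound. The proof uses no linear programming theory, no tail estimates, and no theorem on convergence of moments.
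(ii) Aperiodicity is not needed. When it holds, the remainder improves to $O(1/N)$.
(iii) Examples show that the nondegeneracy used by Lu and Meyn to define the covariance does not follow from uniqueness of the optimizer, and cannot be dropped.
\end{abstract}

\section{Introduction}

Watkins' Q-learning \cite{wat} estimates the state-action value function of a Markov decision process (MDP) by a stochastic recursion. Convex Q-learning (CvxQ) solves a convex program built from the data instead. It descends from Manne's linear program (LP) for optimal control \cite{man}, and was first studied for deterministic systems \cite{lmmn}.

Lu and Meyn \cite{lm} extended CvxQ to MDPs. Their main theorem identifies its rate of convergence and asymptotic covariance. It is stated for CvxQ in \cite[Prop.~4.2]{lm}, and for any LP whose coefficients are averages along a finite Markov chain in \cite[Prop.~A.1]{lm}. This paper makes three contributions.

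\medskip\noindent\textbf{i)} Both forms of the theorem receive a single elementary proof: see Props.~\ref{t:main} and~\ref{t:gen}. The only result quoted is the martingale central limit theorem (CLT).

\smallskip\noindent\textbf{ii)} The proof covers periodic chains. For aperiodic chains, as in \cite[Prop.~A.1]{lm}, one more Taylor term gives the optimal remainder $O(1/N)$: see Prop.~\ref{t:sharp}.

\smallskip\noindent\textbf{iii)} Two examples show that the nondegeneracy built into the theorem is needed.

\paragraph{Comparison with existing literature.}
The only earlier proof we know is the one in \cite{lm}, and the linear approximation of the error that we justify is theirs. That proof rewrites CvxQ as an LP indexed by all deterministic policies and characterizes its basic feasible solutions. It then expands the inverse of the random basis matrix to second order on a good event, and estimates the complement of that event separately. Both estimates rest on Steinsaltz's theorem on convergence of moments in the Markov chain CLT \cite{ste}. Persistence of the optimal basis is asserted without proof, and the rate at which the noise covariance converges is left implicit.

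Here the convex program is treated as it stands. One open condition on a $d\times d$ matrix gives invertibility, optimality and uniqueness together. The resulting error bound holds on every sample path, so no exceptional event remains, and the one higher moment required comes from expanding a fourth power. The two steps omitted in \cite{lm} are proved along the way.

The tools are classical. The open condition is a case of Mangasarian's criterion for uniqueness in an LP \cite{mang}. Normal limits for nondegenerate random programs go back to Pr\'ekopa \cite{pre} and Dupa\v{c}ov\'a \cite{dup}, and non-Gaussian limits under degeneracy are described in \cite{kmz,lbn} for a random right-hand side. The principle that a bounded, locally smooth function of sample averages has computable moments is Cram\'er's \cite[\S27.7]{cra}. The martingale obtained from Poisson's equation is standard \cite[Ch.~17]{mt}, and is used for mean-square expansions in stochastic approximation in \cite{cdbm}.

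\paragraph{Organization:}
Section~\ref{s:cp} recalls the convex programs. Section~\ref{s:rate} states the theorem and gives the examples. The complete proof is in the Appendix.

\section{Q-learning Convex Programs}\label{s:cp}

The setting is that of \cite{lm}. The MDP has finite state and input spaces $\mathsf X$ and $\mathsf U$, transition matrices $P_u$, cost $c\ge0$, and discount factor $\gamma\in(0,1)$. Data are generated by a randomized stationary policy. The Markov chain $Z(k)=(X(k),U(k))$ is assumed uni-chain, meaning that it has a unique invariant pmf. Its initial distribution is arbitrary, and $\E_\varpi$ denotes expectation in steady state.

Fix a basis $\psi\colon\mathsf X\times\mathsf U\to\R^d$, weights $\zeta\colon\mathsf X\times\mathsf U\to\R_+^{d_+}$, and a pmf $\mu$ on $\mathsf X\times\mathsf U$. Write $Q^\theta=\theta\T\psi$ and $\zeta_k=\zeta(Z(k))$. The temporal difference is
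\[
\mathcal D_{k+1}(\theta)=-Q^\theta(Z(k))+c(Z(k))+\gamma\min_u Q^\theta(X(k+1),u).
\]
The steady-state program is
\begin{equation}\label{e:ideal}
\max_\theta\ \langle\mu,Q^\theta\rangle\qquad\text{s.t.}\quad
\bar g(\theta):=-\E_\varpi[\mathcal D_{k+1}(\theta)\zeta_k]\le0 .
\end{equation}

\paragraph{Convex Q-learning}
After $N$ transitions, the estimate $\theta_N$ is a solution of
\begin{equation}\label{e:cvxq}
\max_\theta\ \langle\mu,Q^\theta\rangle\qquad\text{s.t.}\quad
\bar g_N(\theta):=-\frac1N\sum_{k=0}^{N-1}\mathcal D_{k+1}(\theta)\zeta_k\le0 .
\end{equation}
Any measurable choice of solution is allowed, and $\theta_N=0$ if there is none.

\section{Rates of Convergence}\label{s:rate}

The assumptions are the following.
\begin{itemize}
\item[(A1)] The program \eqref{e:ideal} has a unique solution $\theta^*$.
\item[(A2)] Exactly $d$ components of $\bar g(\theta^*)$ vanish, and for each $x$ the function $Q^{\theta^*}(x,\cdot\,)$ has a unique minimizer $\phi(x)$.
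\end{itemize}
Condition (A2) is what \cite[Prop.~4.1]{lm} calls being a basic feasible solution. It is part of the setting of their theorem, since the covariance is defined through it. It is presented there as a consequence of (A1). We list it separately because the examples below show that it is not.

Let $\zeta_k^+\in\R^d$ consist of the components of $\zeta_k$ that belong to the tight constraints, and set\footnote{The sign of $A_k^+$ follows the convention $A\theta\le\beta$ in the Appendix of \cite{lm}; it is reversed in their Section~4. With $\beta^+_{k+1}=c(Z(k))\zeta_k^+$ we have $W_k=\beta_k^+-A_k^+\theta^*$. This has zero steady-state mean, so it equals the centered expression used in \cite{lm}.}
\begin{align*}
A^+_{k+1}&=\zeta_k^+\bigl[\psi(Z(k))-\gamma\psi\bigl(X(k+1),\phi(X(k+1))\bigr)\bigr]\T,
&\bar A^+&=\E_\varpi[A^+_{k+1}],\\
W_{k+1}&=\mathcal D_{k+1}(\theta^*)\zeta_k^+,
&\overline W_N&=\frac1N\sum_{k=1}^N W_k .
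\end{align*}
Fix $r>\|\theta^*\|_\infty$. Let $\theta_N^r$ be the projection of $\theta_N$ onto $\Theta_r=[-r,r]^d$, and write $\tilde\theta_N^r=\theta_N^r-\theta^*$.

\begin{proposition}[Lu and Meyn]\label{t:main}
Under (A1) and (A2), both $\theta_N$ and $\theta_N^r$ converge to $\theta^*$ with probability one, and
\begin{equation}\label{e:main}
N\,\E[\tilde\theta_N^r(\tilde\theta_N^r)\T]=\Sigma_\theta+O(1/\sqrt N),
\qquad
\sqrt N\,\tilde\theta_N^r\dto\mathcal N(0,\Sigma_\theta).
\end{equation}
The covariance is given by the following formulas, in which the inverse and the limit exist:
\[
\Sigma_\theta=[\bar A^+]^{-1}\Sigma_W([\bar A^+]^{-1})\T,
\qquad
\Sigma_W=\lim_{N\to\infty}N\,\E[\overline W_N\overline W_N\T].
\]
\end{proposition}

\paragraph{Main concepts of the proof.}
The program \eqref{e:cvxq} depends on the data only through the empirical pmf $\pi_N$ of the transitions. Writing $\varpi$ for their steady-state pmf, Lemma~\ref{t:det} gives a constant $C$ such that, for every $N$ and every sample path,
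\[
\bigl\|\tilde\theta_N^r-[\bar A^+]^{-1}\overline W_N\bigr\|\le C\|\pi_N-\varpi\|^2 .
\]
The right-hand side tends to zero almost surely and is $O(1/N)$ in $L_2$. Each conclusion therefore passes from the average $\overline W_N$ to $\tilde\theta_N^r$.

\paragraph{Examples}
In both examples there is a single input, $d=1$, $d_+=2$, $\gamma=\frac12$, and the states are i.i.d.\ and uniform. The objective is a positive multiple of $\theta$. Condition (A1) holds, but both constraints are tight.

\smallskip\noindent\textit{1. The limit need not be Gaussian.}
Take $\mathsf X=\{1,2\}\times\{1,3\}$, $\psi\equiv1$, $c(x)=x_2$ and $\zeta^i(x)=\mathbf 1\{x_1=i\}$. Then $\theta^*=4$. Once both values of $x_1$ have been observed, $\theta_N=2\min(\hat c_1,\hat c_2)$, where $\hat c_i$ is the average cost over samples with $x_1=i$. The ordinary CLT gives
\[
\sqrt N(\theta_N-4)\dto2\sqrt2\,\min(G_1,G_2),
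\]
with $G_1,G_2$ independent and standard normal. This is the kind of limit studied in \cite{kmz,lbn}.

\smallskip\noindent\textit{2. The estimates need not converge.}
Take $\mathsf X=\{1,3\}$, $\psi(x)=x$, $c(x)=x-1$ and $\zeta(x)=(\mathbf 1\{x=1\},\mathbf 1\{x=3\})$. Then $\bar g(\theta)=(0,\theta-1)$, so $\theta^*=1$. The first constraint in \eqref{e:cvxq} reads $\theta T_N\le0$, where
\[
T_N=\sum_{k=0}^{N-1}\mathbf 1\{X(k)=1\}\bigl(1-\tfrac12X(k+1)\bigr).
\]
The martingale CLT gives $T_N/\sqrt N\dto\mathcal N(0,\frac18)$, so $\mathsf P\{T_N>0\}\to\frac12$. On this event $\theta_N=0$, because the origin is feasible. Hence almost sure convergence and both parts of \eqref{e:main} fail. The cause is the known instability of an LP with no strictly feasible point \cite{rob}.

\section{Conclusions}

The projected CvxQ estimate is bounded, and near steady state it is a smooth function of the empirical pmf. These two facts account for its rate of convergence. The proof uses finiteness of the state space to keep the greedy policy constant near $\theta^*$, so continuous models such as the inventory example of \cite{lm} call for a further argument.

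\appendix
\section{Technical Proofs}

One statement covers both forms of the theorem. Let $\{Y_k\}$ be a Markov chain on a finite set $\mathsf Y$, with transition matrix $P$, unique invariant pmf $\varpi$, and any initial distribution. Let $\pi_N$ be the empirical pmf of $Y_0,\dots,Y_{N-1}$. Fix $v\in\R^d$ and functions $g(y,\cdot\,)\colon\R^d\to\R^{d_+}$ with convex components. To each pmf $\pi$ on $\mathsf Y$ associate the program
\begin{equation}\label{e:prog}
\min_\theta\ v\T\theta\qquad\text{s.t.}\quad g_\pi(\theta):=\sum_y\pi(y)g(y,\theta)\le0 .
\end{equation}
Define $\theta_N$ and $\theta_N^r$ as before, using \eqref{e:prog} with $\pi=\pi_N$. The assumptions become:
\begin{itemize}
\item[(B1)] For $\pi=\varpi$ there is a unique solution $\theta^*$.
\item[(B2)] Exactly $d$ components of $g_\varpi(\theta^*)$ vanish. The corresponding components $g^+$ of $g$ are affine near $\theta^*$: for each $y$ and all small $h$,
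\[
g^+(y,\theta^*+h)=A^+(y)h-W(y).
\]
\end{itemize}
Let $A_\pi$ and $W_\pi$ denote the means of $A^+$ and $W$ under $\pi$. Note that $W_\varpi=0$.

\begin{proposition}\label{t:gen}
Under (B1) and (B2), all conclusions of Prop.~\ref{t:main} hold, with $\bar A^+=A_\varpi$ and $\overline W_N=W_{\pi_N}$.
\end{proposition}

The case $g(y,\theta)=A(y)\theta-\beta(y)$ is \cite[Prop.~A.1]{lm}. Condition (B2) then says that exactly $d$ rows are tight, which is the condition displayed just before that proposition.

The proof rests on two lemmas. The first is deterministic.

\begin{lemma}\label{t:det}
The matrix $A_\varpi$ is invertible, and for $\pi$ near $\varpi$ the program \eqref{e:prog} has a unique solution, which lies in $\Theta_r$. Moreover, there is a constant $C$ such that for \emph{every} pmf $\pi$,
\begin{equation}\label{e:key}
\|\theta^r-\theta^*-A_\varpi^{-1}W_\pi\|\le C\|\pi-\varpi\|^2,
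\end{equation}
where $\theta^r$ is the projection onto $\Theta_r$ of any solution, or zero if there is none.
\end{lemma}

\begin{proof}
A convex function lies above its tangent planes, so
\begin{equation}\label{e:feas}
\theta^*+h\text{ is feasible for \eqref{e:prog}}\quad\Longrightarrow\quad A_\pi h\le W_\pi .
\end{equation}
The converse holds when $h$ and $\pi-\varpi$ are small: $g^+$ is then affine, and the other constraints remain slack by continuity.

Let $\mathcal G$ be the set of $d\times d$ matrices $A$ with the property
\[
Ah\le0\ \text{ and }\ v\T h\le0\quad\Longrightarrow\quad h=0 .
\]
Each $A\in\mathcal G$ is invertible, for if $Ah=0$ then the property applies to $h$ or to $-h$. The set $\mathcal G$ is open, since the property says that $\max\{v\T h,(Ah)_1,\dots,(Ah)_d\}$ is positive on the compact sphere $\|h\|=1$. It contains $A_\varpi$, since a violating $h$ would make $\theta^*+th$ a second optimizer for small $t>0$.

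For $\pi$ near $\varpi$ we thus have $A_\pi\in\mathcal G$, and $h_\pi:=A_\pi^{-1}W_\pi$ is small. So $\theta^*+h_\pi$ is feasible and lies in $\Theta_r$. If $\theta^*+h$ is any feasible point with $v\T h\le v\T h_\pi$, then \eqref{e:feas} gives $A_\pi(h-h_\pi)\le0$, which forces $h=h_\pi$. Hence $\theta^*+h_\pi$ is the unique solution, and
\[
\theta^r-\theta^*-A_\varpi^{-1}W_\pi=(A_\pi^{-1}-A_\varpi^{-1})(W_\pi-W_\varpi).
\]
Both factors are $O(\|\pi-\varpi\|)$, which proves \eqref{e:key} on some ball $\|\pi-\varpi\|<\delta$. Outside that ball the left-hand side of \eqref{e:key} is bounded and $\|\pi-\varpi\|^2\ge\delta^2$, so it suffices to enlarge $C$.
\end{proof}

The second lemma collects standard facts about finite chains, proved here for completeness. It uses the martingale CLT in the following form (\cite[Cor.~3.1]{hh}, with the Cram\'er--Wold device). If $\{D_k,\mathcal F_k\}$ is a uniformly bounded martingale difference sequence, and $N^{-1}\sum_{k=1}^N\E[D_kD_k\T\mid\mathcal F_{k-1}]$ converges in probability to a constant matrix $\Sigma$, then $N^{-1/2}\sum_{k=1}^ND_k\dto\mathcal N(0,\Sigma)$.

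\begin{lemma}\label{t:mc}
Let $f\colon\mathsf Y\to\R^n$ satisfy $\varpi(f)=0$, and put $S_N=\sum_{k=0}^{N-1}f(Y_k)$. There is a matrix $\Sigma_f$ such that
\begin{itemize}
\item[(i)] $\E[S_NS_N\T]=N\Sigma_f+O(\sqrt N)$;
\item[(ii)] $\E[\|S_N\|^4]=O(N^2)$, and $S_N/N\to0$ with probability one;
\item[(iii)] $S_N/\sqrt N\dto\mathcal N(0,\Sigma_f)$.
\end{itemize}
\end{lemma}

\begin{proof}
The left null space of $I-P$ is spanned by $\varpi$, so $f=\hat f-P\hat f$ for some $\hat f$. The variables $D_k=\hat f(Y_k)-P\hat f(Y_{k-1})$ are bounded martingale differences, and with $M_N=\sum_{k=1}^ND_k$,
\begin{equation}\label{e:mart}
S_N=M_N+\hat f(Y_0)-\hat f(Y_N).
\end{equation}
In particular, $\E[S_N]=O(1)$ for every centered $f$.

(i) Put $V(y)=\E[D_1D_1\T\mid Y_0=y]$ and $\Sigma_f=\varpi(V)$. The last remark, applied to $V-\Sigma_f$, gives
\[
\E[M_NM_N\T]=\sum_{k=0}^{N-1}\E[V(Y_k)]=N\Sigma_f+O(1).
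\]
Now use \eqref{e:mart} and the Cauchy--Schwarz inequality.

(ii) We may take $f$ scalar. In the expansion of $(M_k+D_{k+1})^4$ the term $4M_k^3D_{k+1}$ has mean zero, so
\[
\E[M_{k+1}^4]-\E[M_k^4]=O(1+\E[M_k^2])=O(k+1).
\]
Summing over $k$ and using \eqref{e:mart} gives the moment bound. The series $\sum_N(S_N/N)^4$ then has finite mean, so its terms tend to zero almost surely.

(iii) By (ii) applied to $V-\Sigma_f$, we have $N^{-1}\sum_{k=0}^{N-1}V(Y_k)\to\Sigma_f$. The martingale CLT applies to $M_N$, and $S_N-M_N$ is bounded.
\end{proof}

\paragraph{Proof of Prop.~\ref{t:gen}.}
Lemma~\ref{t:mc}(ii), applied to the centered indicators of the states, gives $\pi_N\to\varpi$ almost surely and $\E[\|\pi_N-\varpi\|^4]=O(N^{-2})$. By Lemma~\ref{t:det}, with probability one $\theta_N=\theta_N^r$ for all large $N$ and $\theta_N^r\to\theta^*$. The same lemma gives
\[
\sqrt N\,\tilde\theta_N^r=A_\varpi^{-1}\sqrt N\,\overline W_N+R_N,
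\qquad
\E[\|R_N\|^2]\le C^2N\,\E[\|\pi_N-\varpi\|^4]=O(1/N).
\]
Now apply Lemma~\ref{t:mc} with $f=W$. Part (i) shows that $\Sigma_W$ exists, and that the first term on the right has second moment matrix $\Sigma_\theta+O(1/\sqrt N)$. By Cauchy--Schwarz, adding $R_N$ changes this matrix by $O(1/\sqrt N)$. Part (iii) gives the CLT, since $R_N\to0$ in probability.\qed

\paragraph{Proof of Prop.~\ref{t:main}.}
Take $Y_k=(Z(k),X(k+1))$. Any invariant pmf of this chain has the form $\nu(x,u)P_u(x,x')$ with $\nu$ invariant for $Z$, so there is only one. Put $v=-\sum_z\mu(z)\psi(z)$, and for $y=(z,x')$ put
\[
g(y,\theta)=\bigl[Q^\theta(z)-c(z)-\gamma\min_uQ^\theta(x',u)\bigr]\zeta(z).
\]
Then \eqref{e:ideal} and \eqref{e:cvxq} are the cases $\pi=\varpi$ and $\pi=\pi_N$ of \eqref{e:prog}. The components of $g$ are convex because $\zeta\ge0$. By (A2), the minimum is attained at $u=\phi(x')$ for all $\theta$ near $\theta^*$. Hence (B2) holds with $A^+(Y_k)=A^+_{k+1}$ and $W(Y_k)=W_{k+1}$, and Prop.~\ref{t:gen} applies.\qed

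\paragraph{A sharper remainder.}
The proof of the theorem is now complete. The following refinement is not used above.

\begin{proposition}\label{t:sharp}
If in addition $\{Y_k\}$ is aperiodic, then the remainder in \eqref{e:main} is $O(1/N)$.
\end{proposition}

\begin{proof}
The vector $h_\pi$ is smooth in $\pi$ near $\varpi$, with linear part $\ell=A_\varpi^{-1}W_\pi$. Taylor's theorem near $\varpi$ and boundedness elsewhere give, for all $\pi$,
\[
(\theta^r-\theta^*)(\theta^r-\theta^*)\T=\ell\ell\T+q(\pi-\varpi)+O(\|\pi-\varpi\|^4),
\]
where the entries of $q$ are cubic forms. At $\pi=\pi_N$ the last term has mean $O(N^{-2})$. Quadratic and cubic forms are linear combinations of squares and cubes of linear forms, and a linear form in $\pi_N-\varpi$ equals $S_N/N$ for some centered scalar $f$. It therefore suffices to prove
\[
\E[S_N^2]=N\Sigma_f+O(1),\qquad\E[S_N^3]=O(N).
\]

Choose $\hat f$ with $\varpi(\hat f)=0$. By aperiodicity $P^j\hat f\to0$ geometrically, so
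\[
\E[M_N\hat f(Y_N)]=\sum_{k=1}^N\E[D_k\,P^{N-k}\hat f(Y_k)]=O(1).
\]
Since $\E[M_N\hat f(Y_0)]=0$, squaring \eqref{e:mart} gives the first estimate. For the second, the martingale property gives
\[
\E[M_N^3]=3\sum_{k=0}^{N-1}\E[M_kV(Y_k)]+O(N)
=3\,\E\Bigl[M_N\sum_{k=0}^{N-1}\bigl(V(Y_k)-\Sigma_f\bigr)\Bigr]+O(N).
\]
This is $O(N)$ by Cauchy--Schwarz and Lemma~\ref{t:mc}(i). Finally, \eqref{e:mart} gives $\E[S_N^3]-\E[M_N^3]=O(1+\E[M_N^2])=O(N)$.
\end{proof}

The order $1/N$ cannot be improved. Take $v=-1$, $g(y,\theta)=(\theta-y,\theta-2)$ and $r=1$, with $Y_0=0$ and $Y_1,Y_2,\dots$ i.i.d.\ uniform on $\{-1,0,1\}$. Then $\theta^*=0$, $\theta_N^r$ is the sample mean, and $N\,\E[(\tilde\theta_N^r)^2]=\frac23(1-1/N)$.

\end{document}
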